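# A universal sketch for perfect sampling: simulating sign-symmetric linear samplers from a padded universe

Claude

*Autonomous unpublished manuscript*

**Abstract** Cormode and Firmani observed that the known $\ell_0$-samplers all consist of sampling, recovery and selection. We prove that this outline captures a far larger class of samplers. We build one linear sketch of $L^{O(1)}$ bits for vectors of length $n$ with entries bounded by $u$. After the stream, it can simulate any linear sketch of fewer than $L$ bits that names at most $L$ coordinates of a larger universe of size $N$, where $L\ge\log(Nu)$. The simulated run is on a copy of the input with random labels and signs. Each outcome, including the identities of the named items, is reproduced with half its probability, up to total error $O(n^2L^2/N)$. Hence, for polynomially bounded entries, one polylogarithmic sketch is a perfect sampler for every even weight function that has a linear perfect sampler within a given polylogarithmic size. The computation at query time is unrestricted.

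**Keywords** Data summarization · Perfect sampling · Universal sketches · Turnstile streams

## 1 Introduction

A sampler summarizes a vector $a$ under additions and subtractions, and then returns an item $i$ with probability proportional to a weight $G(a_i)$. Small sketches are known for the uniform distribution on the support [8, 13], for $G(y)=|y|^p$ with $p\le2$ [1, 11, 13, 15, 20], and for several other weights [22]. The strongest are *perfect*: their error is polynomially small although their size is polylogarithmic. These constructions are designed for particular weights.

Cormode and Firmani [7] showed that the $\ell_0$-samplers share one design. Items are hashed to levels of geometrically decreasing size, a few are recovered from each level, and one is selected. They ended by asking whether a fundamentally different approach could save space. We study this question for samplers in general, including those not yet invented.

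Two things make it harder than the corresponding question for estimation. A sampler must *name* an item, so reproducing a statistic is not enough. Also, its bias cannot be reduced by taking a median of repetitions. A simulation that pays $\mathrm{poly}(1/\delta)$ for error $\delta$ would need polynomial space to simulate a perfect sampler.

We give a simulation that names items and has polynomially small error in polylogarithmic space (Theorem 1). Its sampling and recovery steps are fixed once and for all, and they produce a short list of candidates. Only selection depends on the sampler being simulated, so the weight function can be chosen after the data is gone (Corollary 1).

The result has the following restrictions.

- The simulated sampler must work on $n$-sparse vectors in a polynomially larger universe.
- Its task must be unaffected by relabelling items and changing signs.
- It must be linear, or else be correct on streams of every length (Proposition 1).
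- The overhead is a polynomial of large degree, and we bound neither the time nor the working memory of selection.

**Outline** Section 1.1 defines the problem and Sect. 2 describes the sketch. Sections 2.1–2.3 analyze its three steps. The main result is in Sect. 2.4, and Sect. 2.5 relates it to earlier work.

### 1.1 The sampling problem

The input is $a\in\mathbb Z^n$ with $|a_i|\le u$. Elements of $[n]$ are *items*, and elements of $[N]$ are *positions*. Throughout, $N$ and $L$ are powers of two, $L$ exceeds a large absolute constant, and
$$L\ge\log_2(Nu),\qquad N\ge n^2L^3. \tag{1}$$

**Definition 1** ($G$-sampler) Let $G:\mathbb Z\to\mathbb R_{\ge0}$ with $G(0)=0$. On an input with $\sum_iG(a_i)>0$, an *$(\epsilon,\delta)$ $G$-sampler* fails with probability at most $1/2$. Given success, its output is within total variation distance $\delta$ of a distribution with probabilities $(1\pm\epsilon)G(a_i)/\sum_{i'}G(a_{i'})$. It is *perfect* if $\epsilon=0$ and $\delta$ is an inverse polynomial in the dimension, of any prescribed degree.

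**Definition 2** (Linear sampler) A *linear sampler* $\mathcal A$ consists of a homomorphism $B$ from $\mathbb Z^N$ to an abelian group $\Gamma$, and an answer for each $z\in\Gamma$. The answer is arbitrary, and it *names* a set $\psi(z)\subseteq[N]$. We call $\mathcal A$ *$L$-bounded* if $|B(\{0,1\}^N)|\le2^{L-1}$ and $|\psi(z)|\le L$ for all $z$. A randomized linear sampler is a distribution over such objects.

The size condition holds whenever the sketch value is stored in fewer than $L$ bits. Position $p$ has the *column* $b_p=B(e_p)$, and the *signed position* $-p$ has the column $b_{-p}=-b_p$.

**Definition 3** (Relabelled run) Let $\Phi$ assign a signed position to every item, and put $Z=\sum_ia_ib_{\Phi(i)}$. An *outcome* is a triple $o=(z,T,\varphi)$, where $T\subseteq[n]$ and $\varphi$ assigns signed positions to $T$ so that, ignoring signs, it is a bijection onto $\psi(z)$. The outcome *occurs* if $Z=z$ and $\Phi|_T=\varphi$. We write $\Pr_{\mathcal A}[o]$ for its probability when $\Phi$ is uniform among the assignments with distinct positions.

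An outcome thus gives the answer of $\mathcal A$, together with the item and sign behind each named position. No outcome occurs if $\mathcal A$ names an unused position.

## 2 The universal sampling process

We make no attempt to optimize the parameters
$$d=L^3,\quad \kappa=L^{19},\quad K=L^{44},\quad \eta=L^{-46},\quad W=L^{59},\quad R=L^{95},\quad m=\log_2(N/L).$$
A *row of width $w$* over a set of items is a CountSketch row [6]. It gives each item a uniform cell $f(i)\in[w]$ and a uniform sign $\sigma_i$, and keeps the counters $X_t=\sum_{f(i)=t}\sigma_ia_i$. All hash values are independent until Sect. 2.4, where we remove this assumption.

1. SAMPLING. Each item receives level $j\le m$ with probability $2^{-j}$, and level $m+1$ otherwise. Let $I_j$ be the items of level $j$. Levels $m$ and $m+1$ are discarded. Every other level is split at random into $K$ *buckets*, in $d$ independent ways. For each bucket of each split and each width $w\le W$, we keep $R$ rows.
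2. RECOVERY. Separate rows over $I_j$, described in Sect. 2.2, yield candidates $S_j\subseteq I_j$. Put $S=\bigcup_jS_j$. At each level we use the first split that places the candidates in different buckets. We fail if there is none, or if $|S_j|>L^{22}$.
3. SELECTION. Given $\mathcal A$, we estimate the distribution of each bucket's contribution to $Z$ by a signed measure. We convolve these estimates and draw an outcome that names only candidates (Sect. 2.3).

A row lets us imitate $\mathcal A$ by giving all items of a cell the same position. This creates a bias that decreases with $w$, which we remove by extrapolating to $1/w=0$. Extrapolation needs negative weights, so we must also show that the final estimate is essentially nonnegative.

### 2.1 Analysis of the sampling step

Fix $a$ and a deterministic $L$-bounded sampler. A quantity is *negligible* if it is $2^{-\Omega(d)}$, with an absolute constant. It remains negligible after multiplication by $2^{O(L^2)}$.

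A measure is a finitely supported real function on $\Gamma$. Products of measures are convolutions, $\|\cdot\|$ is the $\ell_1$-norm, and $[x]$ is the point mass at $x$. For possibly random measures, $X\preceq Y$ means that $\mathbf E\|(X-Y)^+\|$ is negligible.

For a probability measure $Q$, we measure the effect of a shift by the squared Hellinger distance
$$D(Q,x)=1-\sum_z\sqrt{Q(z)Q(z-x)}.$$
It satisfies the standard inequalities
$$\|[x]Q-Q\|\le\sqrt{8D(Q,x)},\qquad D(QQ',x)\le D(Q,x). \tag{2}$$
By Plancherel's theorem, $D(Q,\cdot)$ is an average of the functions $1-\operatorname{Re}\chi$ over characters $\chi$ of $\Gamma$. Hence $\sqrt{D(Q,\cdot)}$ is subadditive, and $y\mapsto D(Q,yx)$ is an average of the functions
$$v_\theta(y)=1-\cos\theta y\qquad(y\in\mathbb Z).$$
Since $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[-1,1]$, independent signs satisfy
$$\mathbf E\,D\Big(Q,\sum_i\sigma_ix_i\Big)\le\sum_iD(Q,x_i). \tag{3}$$
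Likewise, $\sqrt{v_\theta}$ is subadditive and $v_\theta$ satisfies (3).

A family of group elements is *dissociated* if its subset sums are distinct. If a dissociated family is maximal within a list, every other member of the list is a combination of it with coefficients in $\{0,\pm1\}$.

**Lemma 1** (Levels of positions) *The positions can be divided into levels, with $N2^{-j}$ in level $j\le m$ and $L$ in level $m+1$, so that the following holds. For all $j<m$, all signed columns $g,g'$ of level $j$, all $Q$ and all $y\in\mathbb Z$,*
$$D(Q,y(g-g'))\le8L^2\,\xi_j(Q,y),\qquad\text{where }\ \xi_j(Q,y)=\mathbf E\,D(Q,y(h-h'))$$
*and $h,h'$ are independent uniform signed columns of level $j+1$.*

*Proof* Among the positions not yet used, take a maximal family for which the elements $(b_p,1)\in\Gamma\times\mathbb Z_2$ are dissociated. Its subset sums lie in a set of size at most $2^L$, so it has at most $L$ members. Pad it to a block of $L$ positions, and repeat. Use the blocks in this order to fill levels $m+1,m,\dots,1$.

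Fix a block of level $j+1$. By maximality, each of $g,g'$ is a sum of signed columns at distinct positions of the block. The $\mathbb Z_2$ coordinate shows that each sum has an odd number of terms. So $g-g'$ is a sum of an even number of signed columns. Negating half of them, we can write
$$g-g'=\sum_l\pm(h_l-h')$$
for any $h'$, with at most $2L$ terms and with each position used at most twice.

By subadditivity and Cauchy–Schwarz, $D(Q,y(g-g'))$ is at most $4L$ times the sum of $D(Q,y(h-h'))$ over the $2L$ signed columns $h$ of the block. Average over the blocks and over $h'$. □

From now on, let the values $\Phi(i)$ be independent and uniform. We couple them with the sketch so that the level of $i$ is the level of $\Phi(i)$. Given the levels, the terms $a_ib_{\Phi(i)}$ are independent. Call their distributions $\mu_i$.

For the analysis only, give each item one of $3d$ colours, independently and uniformly. Let $Q_{j,c}$ be the product of the $\mu_i$ over the items of level $j+1$ and colour $c$. Put
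$$\rho_j(y)=8L^2\sum_c\xi_j(Q_{j,c},y).$$
By Lemma 1, for every colour $c$ and all signed columns $g,g'$ of level $j$,
$$D(Q_{j,c},y(g-g'))\le\rho_j(y). \tag{4}$$
Thus $\rho_j(a_i)$ bounds how visible the position of $i$ is through the randomness of the next level.

**Lemma 2** (Total visibility) *Except with negligible probability, $\sum_{i\in I_j}\rho_j(a_i)\le L^{12}$ for all $j<m$.*

*Proof* Fix $j$ and $c$, and let $F$ be the set of items with level $j+1$ and colour $c$. Reveal levels and colours in the order $i=1,\dots,n$. Let $Q^{(i)}$ be the product of $\mu_{i'}$ over $i'\in F$ with $i'<i$. Then $t_i=\xi_j(Q^{(i)},a_i)\in[0,1]$ is determined before item $i$ is revealed.

If $i\in F$, multiplying by $\mu_i$ increases the entropy, in nats, by
$$\mathbf E_h\,\mathrm{KL}\big([a_ih]Q^{(i)}\,\big\|\,\mu_iQ^{(i)}\big).$$
Relative entropy is at least twice the squared Hellinger distance. By the triangle inequality through $\mu_iQ^{(i)}$, the increase is therefore at least $t_i/2$.

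The measure $Q_{j,c}$ is supported on images of vectors with entries in $[-nu,nu]$. Shifting the entries by $nu$ and expanding them in binary shows that there are at most $2^{(L-1)(L+2)}$ such images. Hence $\sum_{i\in F}t_i\le4L^2$ always.

An item is exactly $6d$ times as likely to join $I_j$ as to join $F$. On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. So
$$\exp\Big(\frac1{24d}\sum_{i\in I_j}t_i-\sum_{i\in F}t_i\Big),$$
with the sums taken over revealed items, is a supermartingale. With probability at least $1-e^{-d}$, we get $\sum_{i\in I_j}t_i\le24d(d+4L^2)\le48d^2$.

By (2), $\xi_j(Q_{j,c},a_i)\le t_i$. A union bound and a sum over colours give the bound $8L^2\cdot3d\cdot48d^2\le L^{12}$. □

Call $Q$ a *background for level $j$* if it is the product of $2d$ of the measures $Q_{j,c}$ and one further probability measure.

**Lemma 3** (Hidden shifts) *If $Q$ is a background for level $j$ and $D(Q_{j,c},x)\le1/32$ for every $c$, then $\|([x]Q-2Q)^+\|\le e^{-d/4}$.*

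*Proof* Write $Y\sim Q$ as a sum of independent variables that include $Y_c\sim Q_{j,c}$ for $2d$ colours. Put
$$\lambda_c=\min\{1,\ Q_{j,c}(Y_c+x)/Q_{j,c}(Y_c)\}.$$
For every set $E$ and every such colour, $Q(E)\ge\mathbf E[\lambda_c\mathbf 1\{Y+x\in E\}]$.

The $\lambda_c$ are independent, and their means are at least $3/4$ by (2). By Hoeffding's inequality, their average is below $1/2$ with probability at most $e^{-d/4}$. Averaging over $c$ gives $2Q(E)\ge\Pr[Y+x\in E]-e^{-d/4}$. □

### 2.2 Recovering the candidates

Recovery does not know $\mathcal A$, so it cannot compute $\rho_j$. Instead, call $i\in I_j$ *heavy* if, for some $\theta$,
$$v_\theta(a_i)>\frac1\kappa\sum_{i'\in I_j}v_\theta(a_{i'}).$$
The function $\rho_j$ is a nonnegative mixture of the $v_\theta$. So, when Lemma 2 holds, every item that is not heavy satisfies
$$\rho_j(a_i)\le L^{12}/\kappa=L^{-7}. \tag{5}$$

Put $q=288L^2\kappa$, and keep $qd$ rows of width $16q$ over $I_j$. In each row, remove a maximal dissociated family of counters $96L\kappa$ times, and *flag* the removed cells. Let $S_j$ be the items of $I_j$ whose cell is flagged in at least half the rows.

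**Lemma 4** (Recovery) *Except with negligible probability, $S_j$ contains every heavy item and $|S_j|\le L^{22}$.*

*Proof* Subset sums of the counters of a row lie in $[-nu,nu]$. Each family therefore has at most $3L$ members, and a row has at most $q$ flagged cells. An unflagged counter $X$ is a signed sum of members of each family. Cauchy–Schwarz and averaging over the families give
$$v_\theta(X)\le\frac1{32\kappa}\sum_tv_\theta(X_t)\qquad\text{for all }\theta. \tag{6}$$

Let $\theta$ witness that $i$ is heavy, and put $V=\sum_{i'\in I_j}v_\theta(a_{i'})$. By (3) and Markov's inequality, a row has both of the following properties with probability at least $3/4$:

- $\sum_tv_\theta(X_t)\le8V$;
- the signed sum $y$ of the other items in the cell of $i$ has $v_\theta(y)\le V/(2q)\le V/(4\kappa)$.

The counter $X$ of that cell then has $v_\theta(X)>V/(4\kappa)$, so it is flagged by (6). A Chernoff bound and a union bound over items prove the first claim.

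Similarly, except with negligible probability, no two items share a cell in more than a $1/(8q)$ fraction of the rows. Consider the number of ordered pairs from $S_j$, equal or not, that share a flagged cell, averaged over rows. It is at least $|S_j|^2/(4q)$ by Cauchy–Schwarz, and at most $|S_j|+|S_j|^2/(8q)$. Hence $|S_j|\le8q\le L^{22}$. □

Let $C$ be $n$ minus the number of distinct positions used by $\Phi$. At most $2^C$ sets of items are mapped bijectively onto any given set of positions. Revealing $\Phi$ one item at a time gives
$$\mathbf E\,2^C\le(1+n/N)^n=1+O(n^2/N). \tag{7}$$

A *configuration* consists of the levels, colours, candidates and splits. Call it *good* if:

1. no item has level $m$ or $m+1$;
2. recovery does not fail;
3. in each chosen bucket, the values $\rho_j(a_i)$ of the non-candidates sum to at most $L^{-4}$;
4. $\mathbf E[2^C\mid\text{levels}]\le3/2$.

A configuration is good with probability $1-O(n^2L^2/N)$. The first condition fails with probability at most $2nL/N$. For the second, apply Lemma 4 and note that each split separates $L^{22}$ candidates with probability at least $1/2$. For the third, the summands are at most $L^{-7}$ by (5), and their expected sum is at most $L^{-32}$. A Chernoff bound makes a sum above $dL^{-7}=L^{-4}$ negligibly likely in every bucket of every split. The fourth follows from (7) and Markov's inequality applied to $2^C-1$.

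### 2.3 Selection

Fix a good configuration. The rows kept for the buckets are independent of it, and so are the signed positions of the items within their levels.

#### 2.3.1 Estimating one bucket

**Lemma 5** (Extrapolation weights) *There are $\alpha_1,\dots,\alpha_W$ with $\sum_w|\alpha_w|\le1+\eta$ such that $\sum_w\alpha_wp(1/w)=p(0)$ for every real polynomial $p$ of degree at most $d$.*

*Proof* By linear programming duality, it suffices to show that $|p(1/w)|\le1$ for all $w\le W$ implies $|p(0)|\le1+\eta$.

Let $w_0=4d^2$, and let $A$ be the maximum of $|p|$ on $[0,1/w_0]$. Markov's inequality for polynomials bounds $|p'|$ on this interval by $2d^2w_0A=w_0^2A/2$. Each point of the interval is within $1/w_0^2$ of a node $1/w$ in the interval. So $A\le1+A/2$, that is, $A\le2$. Comparing $p(0)$ with $p(1/W)$ gives $|p(0)|\le1+w_0^2/W\le1+\eta$. □

Consider a bucket of level $j$, and let $J$ be its set of non-candidates. If it contains a candidate $i^*$, fix a signed position for $i^*$, with column $g^*$. The true distribution of the bucket's contribution is
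$$P=[a_{i^*}g^*]\prod_{i\in J}\mu_i,$$
where the first factor is omitted if there is no candidate.

For a row of width $w$, let $M$ be the distribution of $\sum_tX_tg_t$. Here the $g_t$ are independent uniform signed columns of level $j$, except that $g_{f(i^*)}=\sigma_{i^*}g^*$. Selection can compute $M$ from the counters and the hash values of $i^*$. Let $\bar M_w$ be the average of $M$ over the $R$ rows of width $w$, and put
$$\hat P=\sum_w\alpha_w\bar M_w.$$
Always $\|\hat P\|\le1+\eta$.

**Lemma 6** (One bucket) *For every fixed background $Q$ for level $j$, the norm $\|(\mathbf E\hat P-P)Q\|$ is negligible, and*
$$|(\hat P-P)Q|\preceq2\eta\,PQ,\qquad|\hat P|\,Q\preceq(1+4\eta)\,PQ.$$

*Proof* We have
$$\sum_tX_tg_t=a_{i^*}g^*+\sum_{i\in J}\sigma_ia_ig_{f(i)}.$$
We drop the shift $a_{i^*}g^*$, which is common to $P$ and $M$.

*The mean.* Write $\langle x\rangle=([x]+[-x])/2$ and $\nu_i=\langle a_ig_{f(i)}\rangle-\mu_i$. Averaging over the signs gives $\mathbf EM=\mathbf E\prod_{i\in J}(\mu_i+\nu_i)$. With all indices in $J$, expand
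$$\prod_i(\mu_i+\nu_i)=\sum_{|E|<d}\ \prod_{i\in E}\nu_i\prod_{i\notin E}\mu_i\ +\sum_{|E|=d}\ \prod_{i\in E}\nu_i\prod_{\substack{i\notin E\\ i<\max E}}\mu_i\prod_{i>\max E}(\mu_i+\nu_i). \tag{8}$$

Consider a term of the first sum. Its expectation given $f$ depends only on the partition of $E\cup\{i^*\}$ into cells. A particular partition of $t$ elements into $r$ parts has probability $w(w-1)\cdots(w-r+1)/w^t$. This is a polynomial in $1/w$ of degree at most $d$, whose constant term is zero unless $r=t$. When $r=t$, the $\nu_i$ with $i\in E$ are independent and have mean zero. So the expectation of the first sum is a measure-valued polynomial in $1/w$ of degree at most $d$, with value $P$ at zero.

For the second sum, we use the identity
$$\langle yg\rangle-\langle yg'\rangle=\tfrac12[-yg]\,\big([y(g+g')]-[0]\big)\big([y(g-g')]-[0]\big).$$
The measure $\mu_i$ is the average of $\langle a_ig'\rangle$ over signed columns $g'$. So (2) and (4) give
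$$\|\nu_iQ_{j,c}Q_{j,c'}\|\le4\rho_j(a_i).$$
Give each $i\in E$ two colours of the background, all distinct. The remaining factors in (8) are probability measures. After multiplication by $Q$, the second sum therefore has norm at most $(4\sum_{i\in J}\rho_j(a_i))^d\le2^{-d}$. Lemma 5 now proves the first claim.

*Domination.* Let $Y=\sum_{i\in J}\sigma_ia_ig_{f(i)}$ and $Y'=\sum_{i\in J}\sigma_ia_ig_i'$, where the $g'_i$ are fresh independent uniform signed columns. Given the hash values of the row, $Y$ and $Y'$ have distributions $M$ and $P$.

Condition instead on everything except the signs of $J$. By (3) and (4), $\sqrt{D(Q_{j,c},Y-Y')}$ has mean at most $L^{-2}$. Changing $\sigma_i$ changes it by at most $2\sqrt{\rho_j(a_i)}$. By McDiarmid's inequality, it exceeds $1/\sqrt{32}$ with probability $e^{-\Omega(L^4)}$.

A union bound over colours and Lemma 3 give $[Y]Q\preceq2[Y']Q$. By convexity of the positive part,
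$$MQ\preceq2PQ. \tag{9}$$

*Concentration.* By (9), replacing $MQ$ by the pointwise minimum $\min(MQ,2PQ)$ changes it negligibly in expected norm. At a point $z$, these minima for the $R$ rows are independent and lie in $[0,2(PQ)(z)]$. Their average differs from its mean by more than $\eta(PQ)(z)$ with probability at most $2e^{-R\eta^2/2}=2e^{-d/2}$. Summing over $z$ gives
$$|(\bar M_w-\mathbf E\bar M_w)Q|\preceq\eta\,PQ.$$
Together with the first claim and $\sum_w|\alpha_w|\le2$, this proves the second claim.

Finally, $\sum_w\alpha_w=1$, so the negative weights have total size at most $\eta/2$. By (9), the negative part of $\hat P$ satisfies $\hat P^-Q\preceq\eta\,PQ$. The third claim follows from $|\hat P|=\hat P+2\hat P^-$. □

By convexity, Lemma 6 remains true when $P$ and $\hat P$ are both averaged over $g^*$.

#### 2.3.2 Combining the buckets

Let $T\subseteq S$ with $|T|\le L$, and let $\varphi$ give each item of $T$ a signed position in its level. In a bucket whose candidate lies in $T$, take $g^*$ from $\varphi$. For every other candidate, average over $g^*$.

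Let $P_\varphi$ and $\hat P_\varphi$ be the products over all buckets of the resulting measures $P$ and $\hat P$. Then $P_\varphi$ is the distribution of $Z$ given the configuration and $\Phi|_T=\varphi$.

**Lemma 7** (Positive estimate) *The norm $\|\mathbf E[\hat P_\varphi^+]-P_\varphi\|$ is negligible.*

*Proof* Number the at most $L^{45}$ buckets in order of decreasing level. Let $P_t,\hat P_t$ be the factors of bucket $t$, and let $P_{\le t},\hat P_{\le t}$ be the partial products.

If bucket $t$ has level $j$, then all items of level $j+1$ come earlier. At most $L$ of the $3d$ colours contain an item of $T$. So $P_{\le t-1}$ is a background for level $j$, and Lemma 6 applies to it.

The error $\Delta_t=\hat P_{\le t}-P_{\le t}$ satisfies
$$\Delta_t=\hat P_t\Delta_{t-1}+(\hat P_t-P_t)P_{\le t-1}.$$
Different buckets use independent hash values, and $(1+\eta)^{L^{45}}\le4/3$. Taking expectations shows that $\|\mathbf E\hat P_\varphi-P_\varphi\|$ is negligible.

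The same recurrence gives $|\Delta_t|\preceq e_tP_{\le t}$, where $e_0=0$ and $e_t=(1+4\eta)e_{t-1}+2\eta$. At each step, the exceptional mass in this relation is multiplied by at most $1+\eta$ and grows by a negligible amount, so it stays negligible.

Since $e_t=((1+4\eta)^t-1)/2\le1$ throughout, we obtain $|\hat P_\varphi-P_\varphi|\preceq P_\varphi$. Hence $\mathbf E\|\hat P_\varphi^-\|$ is negligible, and the lemma follows. □

We can now specify selection. Let $\pi(\varphi)$ be the probability of $\Phi|_T=\varphi$ given the levels. Each outcome $(z,T,\varphi)$ with $T\subseteq S$ is returned with probability
$$\tfrac12\,\pi(\varphi)\,\hat P_\varphi^+(z). \tag{10}$$
With the remaining probability, or if these numbers sum to more than one, we return FAIL.

In a good configuration, the sum is at most one. To see this, extend $\varphi$ at random to all of $S$. Then $\hat P_\varphi$ is the average of the products for these extensions, each of norm at most $4/3$. For a given assignment to $S$ and a given $z$, at most $2^C$ sets $T$ give an outcome. So the sum is at most $\frac12\cdot\frac43\cdot\frac32=1$.

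### 2.4 Main result

**Theorem 1** *Assume (1). There is a linear sketch for vectors $a\in\mathbb Z^n$ with $|a_i|\le u$ that uses $L^{O(1)}$ bits, including its hash functions, and $L^{O(1)}$ time per update. For every such $a$ and every $L$-bounded linear sampler $\mathcal A$ over $[N]$, chosen independently of the sketch's randomness, selection returns an outcome or FAIL, and*
$$\sum_o\Big|\Pr[\text{selection returns }o]-\tfrac12\Pr\nolimits_{\mathcal A}[o]\Big|=O(n^2L^2/N).$$
*Only selection, whose computation is unrestricted, depends on $\mathcal A$.*

*Proof* If $\mathcal A$ is randomized, selection draws its coins first. So let $\mathcal A$ be deterministic.

Let $\omega(o)$ be the probability that $o$ occurs when the $\Phi(i)$ are independent. At most $2^C$ outcomes occur at once. By (7),
$$\sum_o|\omega(o)-\Pr\nolimits_{\mathcal A}[o]|=O(n^2/N).$$
For the same reason, an event of probability $\beta$ contributes at most $\beta+O(n^2/N)$ to the total mass of $\omega$. We may therefore disregard configurations that are not good.

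We next show that $\mathcal A$ rarely names a non-candidate. Fix a good configuration and an item $i\notin S$ of level $j$. The distribution of the sum $Y$ of the other items' contributions is a background, and $\rho_j(a_i)\le L^{-4}$. For signed positions $p,p'$ of level $j$, Lemma 3 gives
$$\Pr\big[|p|\in\psi(Y+a_ib_p)\big]\le2\Pr\big[|p|\in\psi(Y+a_ib_{p'})\big]+e^{-d/4}.$$
Averaging over $p$ shows that $i$ is named with probability at most $2L2^j/N+e^{-d/4}$. Level $j$ has probability $2^{-j}$, and $m\le L$. So the probability that the configuration is good and some non-candidate is named is $O(nL^2/N)$.

It remains to treat outcomes with $T\subseteq S$. Given a good configuration, such an outcome occurs with probability $\pi(\varphi)P_\varphi(z)$. Compare half of this with the expectation of (10). For each $T$, Lemma 7 bounds the total difference over $z$ and $\varphi$ by a negligible amount. There are $2^{O(L^2)}$ sets $T$, and a negligible amount is $O(1/N)$. This proves the error bound.

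There are $L^{O(1)}$ counters, which can be kept modulo $2nu+1$. To store the hash functions, we follow Indyk [9] and use Nisan's generator [17]. For $s\ge\log n$, it expands $O(s\log n)$ bits into $n$ blocks of $s$ bits, each computable in time $\mathrm{poly}(s)$. Any program that reads the blocks in order with $s$ bits of memory is fooled with error $2^{-s}$.

Let block $i$ supply all hash values of item $i$, with exponentially small rounding error. Selection sees only the counters, the set $S$ and the hash values of $S$. Unless recovery fails, this record has $L^{O(1)}$ bits.

For each possible record, a program with $L^{O(1)}$ bits of memory can check that it arises. The program accumulates the counters, and tests each item's candidacy against the claimed final counters. For large enough $s=L^{O(1)}$, summing over all records shows that their distribution changes by at most $1/N$. □

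**Corollary 1** *Assume (1). Let $G$ be even with $G(0)=0$, and let $\delta\le1/2$. Suppose that there is an $L$-bounded linear $(\epsilon,\delta)$ $G$-sampler for the $n$-sparse vectors in $\mathbb Z^N$ with entries bounded by $u$. Then $L$ independent copies of the sketch form an $(\epsilon,\,O(\delta+n^2L^2/N))$ $G$-sampler for $a$, with failure probability $2^{-\Omega(L)}$. The copies do not depend on $G$.*

*Proof* Assigning distinct positions and signs preserves all the weights $G(a_i)$. The guarantee of Definition 1 is preserved under mixtures, so the relabelled run has it. Given success, that run names an unused position with probability at most $\delta$.

By Theorem 1 and (1), each copy returns an item with probability at least $1/8-O(1/L)$, and its conditional distribution has the stated accuracy. Return the first item obtained. □

For $u=n^{O(1)}$, take $N=\Theta(n^{c+3})$ and $L=\Theta(\log^bn)$, with constants $b>1$ and $c>0$. One sketch of $\log^{O(b)}n$ bits then samples with error $O(n^{-c})$ for *every* even $G$ that has an $L$-bounded linear $(0,n^{-c})$ sampler over $[N]$. For suitable $b$, this includes the $\ell_p$-distributions for each fixed $p\in[0,2]$ [11, 13].

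An outcome contains the whole answer of $\mathcal A$. So reported weights and joint distributions of up to $L$ items are preserved as well.

Linearity can be replaced by a condition on streams. The reduction is due to Li, Nguyen and Woodruff [14]. We include a proof because we need it to preserve output distributions.

**Proposition 1** *Consider a randomized streaming algorithm, given as a distribution over automata with at most $2^s$ states that read unit updates to a vector in $\mathbb Z^N$. There is a randomized linear sampler with $|\Gamma|\le2^s$ whose answer on $x$ is distributed as the algorithm's answer on an independent random stream with sum $x$. In particular, Corollary 1 applies to such algorithms if $s\le L-1$ and they are correct on streams of every length.*

*Proof* Let streams act on the disjoint union of the state sets of the finitely many transition tables. Choose a stream $e$ with sum zero whose image $Y$ is smallest. For a stream $\tau$, let $\bar\tau$ be the action on $Y$ of $\tau$ followed by $e$.

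If $\tau$ has sum zero, then $\bar\tau$ is a permutation by minimality. Every $\tau$ extends to a stream $\tau e\tau'$ with sum zero, so every $\bar\tau$ is a permutation. These permutations form a finite group, in which those of sum zero form a subgroup $\Pi$. The inverse of $\bar\tau$ is represented by a stream of opposite sum. Hence $\Pi$ is normal, the coset of $\bar\tau$ depends only on the sum of $\tau$, and $\mathbb Z^N$ acts on the orbits of $\Pi$.

For a given automaton, take the orbit of its state after $e$. Its stabilizer in $\mathbb Z^N$ has index at most $2^s$. Let $B$ be the quotient map, and answer from a uniform state of the orbit determined by $B(x)$. This is the distribution of the state after $e\tau e\zeta e$, where $\tau$ has sum $x$ and $\zeta$ is a stream of sum zero with $\bar\zeta$ uniform in $\Pi$. □

### 2.5 Comparison with previous results

#### 2.5.1 Samplers

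The framework of [7] describes existing $\ell_0$-samplers. Theorem 1 shows that, under its assumptions and up to a polynomial in space, every sampler can be put in that form. Exact sparse recovery is replaced by the recovery of items that are heavy for some $v_\theta$.

The first $\ell_p$-samplers for $p>0$ paid polynomially for accuracy [1, 13, 15]. Jayaram and Woodruff [11] removed this cost, and later work treats update time and further weights [20, 22]. These samplers are much smaller than our sketch, but apply to particular families of weights.

The closest result is the universal perfect sampler of Pettie and Wang [18]. It is exact and very compact. It handles insertions only, assumes a random oracle, and covers the weights that are Laplace exponents of nonnegative Lévy processes. Corollary 1 allows deletions, and its class of weights is defined by the mere existence of a small sampler.

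#### 2.5.2 Universal sketches for estimation

Subsampling with heavy hitters [10] estimates many sums $\sum_iG(a_i)$ at once [4, 5], but misses certain nearly periodic functions. Wang [21] handles many of these through the functions $v_\theta$, and our notion of a heavy item builds on his viewpoint. He conjectured that his sketch estimates every tractable sum, and Pettie and Wang [19] asked whether any sketch does.

Theorem 1 with $\psi=\emptyset$, followed by a median, gives such a sketch for the even functions that have linear sketches within a given polylogarithmic size. It does not address Wang's particular construction. This special case needs neither named items nor small simulation error.

#### 2.5.3 Techniques

The peeling in Lemmas 1 and 4 is modelled on forest decompositions of graphs [16]. Entropy increments are a known way to bound the effect of shifts on a random walk [3]. Lemma 3 uses the averaging idea behind privacy amplification by shuffling [2]. Polynomial dependence on $1/w$ appears in Zhandry's small-range distributions [23], and extrapolation with bounded weights is a form of jackknife bias correction [12].

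## 3 Concluding remarks

For linear samplers that tolerate relabelling, sign changes and a polynomially larger universe, a new design can improve on sampling, recovery and selection by at most a polynomial in $L$. This remains true for perfect sampling.

The construction is not practical, and we report no experiments. It would be useful to reduce the exponent, and to make selection efficient whenever the simulated sampler is efficient. We also do not know whether the same accuracy is possible without the random signs or the larger universe.
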